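# A Logarithmic Matrix Φ-Entropy Inequality and the Dimension Dependence of Matrix SDPI Constants for Power Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Gohari showed that, for finite random variables and $\Phi$ in the subadditivity class, the matrix $\Phi$-ribbon determines the matrix $\Phi$-strong data processing inequality (SDPI) constant. Their proof rests on an entropy inequality with constant $\pi/\mu$, where $\mu$ is the smallest positive probability. Under the same assumptions we reduce this constant to $O(\sqrt{\ln(1/\mu)})$, which is the optimal order for $\Phi(t)=t\ln t$, and we deduce two-sided bounds on the ribbon. We then answer their question whether the SDPI constant can depend on the matrix dimension within the subadditivity class. Let $\Phi(t)=t^\alpha$ with $1<\alpha<2$. Among finite sources whose scalar constant is at most $\varepsilon\le1$, the supremum of the $d$-dimensional constant is $\min\{d^{2-\alpha}\varepsilon,\varepsilon^{\alpha-1}\}$, up to factors depending only on $\alpha$. For $3/2<\alpha<2$, a strict gap occurs already at $d=2$. The question stays open for $t\ln t$ on the whole half-line.

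## I. Introduction

The hypercontractivity ribbon of Ahlswede and Gács [2] is a tensorizing measure of dependence whose boundary slope is the SDPI constant of relative entropy. Beigi and Gohari [3] extended this picture to $\Phi$-entropies. Wang and Gohari [1] carried it over to the matrix $\Phi$-entropy of Chen and Tropp [4],
$$H_\Phi(F)=\tfrac1d\operatorname{tr}\big(\mathbb E[\Phi(F)]-\Phi(\mathbb E[F])\big),$$
where $F$ is a random $d\times d$ positive semidefinite matrix.

Write $F_X=\mathbb E[F|X]$ and $F_Y=\mathbb E[F|Y]$. The ribbon $\mathfrak R_\Phi^{M,d}(X;Y)$ consists of the $(\lambda_1,\lambda_2)\in[0,1]^2$ for which
$$\lambda_1H_\Phi(F_X)+\lambda_2H_\Phi(F_Y)\le H_\Phi(F)\quad\text{for all }F=F(X,Y).$$
The SDPI constant $\eta_\Phi^{M,d}(X;Y)$ is the least $\eta\ge0$ such that $H_\Phi(F_Y)\le\eta H_\Phi(F)$ for all $F=F(X)$. For $d=1$ it is the scalar constant $\eta_\Phi$.

For $\Phi$ in the subadditivity class $\mathscr F_M^d$, Wang and Gohari prove [1, Theorem 19] that
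$$\eta_\Phi^{M,d}=\inf\Big\{\frac{1-\lambda_1}{\lambda_2}:(\lambda_1,\lambda_2)\in\mathfrak R_\Phi^{M,d},\ \lambda_2>0\Big\}.\tag{1}$$
They derive (1) from the inequality [1, Theorem 18]
$$H_\Phi(F_Y)\le H_\Phi(\widetilde F_Y)+H_\Phi(F|X)+\frac\pi\mu\sqrt{H_\Phi(F_X)H_\Phi(F|X)}.\tag{2}$$
Here $\widetilde F_Y=\mathbb E[F_X|Y]$, $H_\Phi(F|X)=H_\Phi(F)-H_\Phi(F_X)$, and $\mu$ is the least positive value of $p_{XY}$.

They leave open whether the quantity in (1) ever depends on $d$ [1, Remark 4]. For $t^2$ it does not. Their example of a gap [1, Theorem 17] uses a function outside $\mathscr F_M^2$ and exhibits a ratio of about $1.00003$.

This paper makes two contributions.

(i) We replace $\pi/\mu$ in (2) by $\pi+2\sqrt{\ln K+\pi^2/2}$, where $K\le1/\mu$ is the largest value of $p(x,y)/(p(x)p(y))$. This follows from a stronger inequality for square roots of entropies, whose leading constant is optimal for $t\ln t$. It also extends (1) to an estimate of the whole boundary of the ribbon.

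(ii) We answer the open question in the affirmative. For each $t^\alpha$ with $1<\alpha<2$, the largest ratio $\eta_\Phi^{M,d}/\eta_\Phi$ has order exactly $d^{2-\alpha}$. We find the optimal bound jointly in $d$ and $\eta_\Phi$. When $3/2<\alpha<2$, we separate dimensions one and two.

The closest earlier separations concern a difference $I(Q;Y)-I(Q;Z)$ between two channels. For that problem Beigi and Gohari [6] showed that a quantum system $Q$ can beat every classical one, and Stav [7] recently proved a strict hierarchy in the dimension of $Q$. Stav lists the single-channel question of [1] as still open.

Our lower bound of order $d^{2-\alpha}$ uses the hidden matching distribution of Bar-Yossef, Jayram and Kerenidis [8], with the Fourier analysis of Gavinsky, Kempe, Kerenidis, Raz and de Wolf [9]. The choice of power functions was suggested by Harcharras's $\Lambda(p)$-sets that are not completely bounded [10]. In the other direction, Gao, Junge, Xu and Zhang [11] derive noncommutative Beckner inequalities, which govern the decay of power entropies along semigroups, from a spectral gap.

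### A. Organization

Section II treats the entropy inequality and the ribbon. Section III treats dimension dependence. The longer proofs are in Appendices A–C.

### B. Notations

Sources $(X,Y)$ have finite alphabets, and letters of probability zero are discarded. We write $\overline{\operatorname{tr}}=\operatorname{tr}/d$. The Euclidean norm of a vector is $|v|$. For a matrix, $\|Z\|_r$ is the unnormalized Schatten norm. For a scalar random variable, $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. Arguments of $\Phi$ always have spectra in its domain. The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $\alpha$.

## II. Matrix Φ-ribbons and a sharper Φ-entropic inequality

### A. Preliminaries

Let $U,V$ have spectra in the interior of the domain of $\Phi$, and let $Z,Z'$ be Hermitian. With $\mathsf D$ denoting the Fréchet derivative, put
$$Q_U(Z,Z')=\overline{\operatorname{tr}}\big(Z\,\mathsf D\Phi'(U)[Z']\big),\qquad Q_U(Z)=Q_U(Z,Z),$$
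$$D(U\|V)=\overline{\operatorname{tr}}\big(\Phi(U)-\Phi(V)-\Phi'(V)(U-V)\big).$$
For convex $\Phi$, the form $Q_U$ is symmetric and positive semidefinite [1, Lemma 8].

The class $\mathscr F_M^d$ consists of the continuous, convex, non-affine functions on an interval of $[0,\infty)$ that are $C^2$ in its interior and make $(U,Z)\mapsto Q_U(Z)$ jointly convex. The last condition is equivalent to joint convexity of $D$; see [5] and [1, Definition 5]. The functions $t\ln t$ and $t^\alpha$, $1<\alpha\le2$, lie in $\mathscr F_M^d$ for every $d$ [4].

As observed in [1, Appendix E], convexity applied to $(U,Z/\theta)$ and $(V,0)$ gives
$$Q_{\theta U+(1-\theta)V}(Z)\le\theta^{-1}Q_U(Z),\qquad0<\theta\le1.\tag{3}$$

### B. The new inequality

For $K\ge1$, set
$$\gamma(K)=\sqrt{\ln K+\pi^2/2}+\pi/2.$$

**Theorem 1.** *Let $\Phi\in\mathscr F_M^d$, $K=\max_{x,y}\frac{p(x,y)}{p(x)p(y)}$ and $\gamma=\gamma(K)$. Every $d\times d$ matrix function $F=F(X,Y)$ satisfies*
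$$\Big|\sqrt{H_\Phi(F_Y)}-\sqrt{H_\Phi(\widetilde F_Y)}\Big|\le\gamma\sqrt{H_\Phi(F|X)}\tag{4}$$
*and*
$$H_\Phi(F_Y)\le H_\Phi(\widetilde F_Y)+H_\Phi(F|X)+2\gamma\sqrt{H_\Phi(F_X)H_\Phi(F|X)}.\tag{5}$$

We have $K\le1/\mu$, and $2\gamma(1/\mu)<\pi/\mu$ for $\mu\le1/3$. Thus (5) improves (2) whenever $p_{XY}$ has at least three atoms. With fewer atoms, $X$ is constant or determines $Y$, and the square-root term is not needed.

The proof uses an approximate triangle inequality for $\sqrt D$. Inequalities of this form for scalar Bregman divergences were studied by Abdullah, Moeller and Venkatasubramanian [12] under the name of defectiveness.

**Lemma 2.** *Let $\Phi\in\mathscr F_M^d$ and $K\ge1$. Let $A,B,B'$ have spectra in the interior of the domain, and put $C=\frac1KB+(1-\frac1K)B'$. Then*
$$\big|\sqrt{D(A\|C)}-\sqrt{D(B\|C)}\big|\le\gamma(K)\sqrt{D(A\|B)}.$$

Appendix A proves the lemma.

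*Proof of Theorem 1.* Replace $F$ by $(1-\epsilon)F+\epsilon cI$, with $c$ an interior point of the domain, and let $\epsilon\downarrow0$ at the end. We may thus assume that all spectra are interior.

Let $M=\mathbb E[F]$. Since $p(x)\ge p(x|y)/K$, for each $y$ we can write $M=\frac1K\widetilde F_Y(y)+(1-\frac1K)B'$, where $B'$ is a convex combination of values of $F_X$. Apply Lemma 2 with $A=F_Y(y)$, $B=\widetilde F_Y(y)$ and $C=M$. Both $F_Y$ and $\widetilde F_Y$ have mean $M$. Hence Minkowski's inequality bounds the left side of (4) by $\gamma\,(\mathbb E D(F_Y\|\widetilde F_Y))^{1/2}$. Joint convexity of $D$ gives
$$\mathbb ED(F_Y\|\widetilde F_Y)\le\mathbb ED(F\|F_X)=H_\Phi(F|X),$$
and (4) follows.

For (5), put $a=\min\{H_\Phi(F_X),H_\Phi(F_Y)\}$ and $b=\gamma\sqrt{H_\Phi(F|X)}$. By (4),
$$H_\Phi(\widetilde F_Y)\ge(\sqrt a-b)_+^2\ge a-2b\sqrt{H_\Phi(F_X)}.$$
Finally, $a\ge H_\Phi(F_Y)-H_\Phi(F|X)$, because $H_\Phi(F_Y)\le H_\Phi(F)$. ∎

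**Corollary 3.** *In the setting of Theorem 1, let $\eta=\eta_\Phi^{M,d}(X;Y)$, $0\le\lambda_1<1$ and $0<\lambda_2\le1$. Then*
$$\frac1{\lambda_2}\ge\frac\eta{1-\lambda_1}+\gamma^2\ \Longrightarrow\ (\lambda_1,\lambda_2)\in\mathfrak R_\Phi^{M,d}(X;Y)\ \Longrightarrow\ \frac1{\lambda_2}\ge\frac\eta{1-\lambda_1}.$$

*Proof.* The second implication comes from testing functions of $X$ alone. For the first, use (4), the bound $H_\Phi(\widetilde F_Y)\le\eta H_\Phi(F_X)$ and the Cauchy–Schwarz inequality:
$$H_\Phi(F_Y)\le\Big(\frac\eta{1-\lambda_1}+\gamma^2\Big)\big((1-\lambda_1)H_\Phi(F_X)+H_\Phi(F|X)\big).$$
The last factor equals $H_\Phi(F)-\lambda_1H_\Phi(F_X)$. ∎

Letting $\lambda_1\uparrow1$ recovers (1).

### C. Erasure source

**Proposition 4.** *Let $\Phi(t)=t\ln t$ on $[0,\infty)$, let $d\ge1$, and let $n\ge4$ be an integer. Consider constants valid for all sources with $K=n$.*

(i) *The constant $\gamma$ in (4) cannot be replaced by one below $\sqrt{\ln n}-1$.*

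(ii) *The constant $2\gamma$ in (5) cannot be replaced by one below $\frac12\sqrt{\log_2n}$.*

(iii) *The term $\gamma^2$ in Corollary 3 cannot be replaced by one below $\frac1{12}\log_2n$.*

*Parts (ii) and (iii) are witnessed by a source with $\mu=1/(2n)$.*

*Proof.* Multiples of the identity reduce the claim to $d=1$. Let $X$ be uniform on $n$ letters. Let $Y=X$ with probability $\epsilon$, and let $Y$ be erased otherwise. Then $K=n$ and $\eta=\epsilon$ in every dimension.

Let $f$ be the density, relative to $p_{XY}$, of the law under which $X=1$ and $Y$ is unerased with probability $a$. Write $\kappa=a\ln\frac a\epsilon+(1-a)\ln\frac{1-a}{1-\epsilon}$. Then
$$H_\Phi(f_X)=\ln n,\quad H_\Phi(f|X)=\kappa,\quad H_\Phi(\widetilde f_Y)=\epsilon\ln n,\quad H_\Phi(f_Y)=a\ln n+\kappa.$$
Taking $a=0$ and $\epsilon\downarrow0$ gives (i). Taking $a=1$ and $\epsilon=1/2$ gives (ii). With the latter choice and $1-\lambda_1=2/\log_2n$, membership in the ribbon forces $1/\lambda_2\ge\frac13\log_2n$. Since $\eta/(1-\lambda_1)=\frac14\log_2n$, this gives (iii). ∎

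## III. Dimension dependence of matrix Φ-SDPI constants

### A. Power entropies

Write $H_\alpha$, $\eta_\alpha$, $\eta_\alpha^{M,d}$ and $\mathfrak R_\alpha^{M,d}$ for the objects attached to $\Phi(t)=t^\alpha$ on $[0,\infty)$. Let $\rho$ be the maximal correlation of $X$ and $Y$. We recall from [1] that $\rho^2\le\eta_\alpha$, that $\eta_\alpha^{M,d}$ is nondecreasing in $d$, and that the ribbons are nested.

**Theorem 5.** *For each $1<\alpha<2$ there are constants $c_\alpha,C_\alpha>0$ with the following properties.*

(i) *For every finite source and every $d\ge1$,*
$$\eta_\alpha^{M,d}\le C_\alpha\min\{d^{2-\alpha}\eta_\alpha,\ \rho^{2(\alpha-1)}\}\le C_\alpha\min\{d^{2-\alpha}\eta_\alpha,\ \eta_\alpha^{\alpha-1}\}.$$

(ii) *For every $0<\varepsilon\le1$ there is a finite source with $\eta_\alpha\le\varepsilon$ such that, for all $d\ge1$,*
$$\eta_\alpha^{M,d}\ge c_\alpha\min\{d^{2-\alpha}\varepsilon,\ \varepsilon^{\alpha-1}\}.$$

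Part (ii) is proved in the next subsection, and part (i) in Appendix B.

**Corollary 6.** *For each $1<\alpha<2$ there is an integer $L$ such that, for every $d\ge1$, some finite source satisfies*
$$\eta_\alpha^{M,d}<\eta_\alpha^{M,Ld}\qquad\text{and}\qquad\mathfrak R_\alpha^{M,Ld}\subsetneq\mathfrak R_\alpha^{M,d}.$$

*Proof.* Choose $L$ with $c_\alpha L^{2-\alpha}>C_\alpha$, and apply Theorem 5 with $\varepsilon=1/(Ld)$. The ribbons differ by (1). ∎

### B. Hidden matching source

Put $\delta=(\alpha-1)/(3-\alpha)\in(0,1)$, and take integers $k\ge1$ and $n\ge4k/\delta$. Let $X$ be uniform on $\{\pm1\}^n$. Independently, let $\mathcal M$ be a uniformly random set of $k$ disjoint pairs from $\{1,\dots,n\}$. Define
$$Y=\big(\mathcal M,(X_iX_j)_{\{i,j\}\in\mathcal M}\big),\qquad\omega=k\Big/\binom n2.$$

**Proposition 7.** *For $1<\alpha<2$ and all $d\ge1$, this source satisfies*
$$\eta_\alpha\le(\alpha-1)\delta^{-2}\omega,\qquad\eta_\alpha^{M,d}\ge(2^{\alpha-1}-1)\,\omega\min\{d,n\}^{2-\alpha}.$$

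*Proof.* Let $f\ge0$ be a function of $X$. By homogeneity, assume $\mathbb Ef=1$. Expand $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. The conditional expectation $\mathbb E[\chi_S|Y]$ equals $\chi_S(X)$ when $S$ is a union of pairs of $\mathcal M$, and vanishes otherwise. Therefore
$$\operatorname{Var}(f_Y)=\sum_{\ell=1}^k\omega_\ell\sum_{|S|=2\ell}\hat f(S)^2,\qquad\omega_\ell=\binom k\ell\Big/\binom n{2\ell}.$$
Here $\omega_1=\omega$, and for $1\le\ell<k$,
$$\frac{\omega_{\ell+1}}{\omega_\ell}=\frac{2(k-\ell)(2\ell+1)}{(n-2\ell)(n-2\ell-1)}\le\frac{16k^2}{n^2}\le\delta^2.$$
So $\omega_\ell\le\omega\delta^{2\ell-2}$. Bonami's inequality [13] states that $\sum_S\delta^{|S|}\hat f(S)^2\le\|f\|_{1+\delta}^2$. Since $1/(1+\delta)=(3-\alpha)/2$, Hölder's inequality gives $\|f\|_{1+\delta}^2\le\|f\|_1^{2-\alpha}\|f\|_\alpha^\alpha=\mathbb Ef^\alpha$. Removing the term $S=\emptyset$, we obtain
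$$\operatorname{Var}(f_Y)\le\omega\delta^{-2}H_\alpha(f).\tag{6}$$
The inequality $t^\alpha\le(2-\alpha)t+(\alpha-1)t^2$ gives $H_\alpha(f_Y)\le(\alpha-1)\operatorname{Var}(f_Y)$. This proves the first bound.

For $2\le d\le n$, take $F=zz^{\mathsf T}$ with $z=(X_1,\dots,X_d)^{\mathsf T}$. Then $\mathbb EF=I$ and $H_\alpha(F)=d^{\alpha-1}-1$. The matrix $F_Y$ has unit diagonal, and its nonzero off-diagonal entries are the $X_iX_j$ with $\{i,j\}\in\mathcal M$. Each such pair inside $\{1,\dots,d\}$ replaces two eigenvalues $1,1$ by $2,0$. The expected number of these pairs is $\omega\binom d2$. Hence
$$\frac{H_\alpha(F_Y)}{H_\alpha(F)}=(2^{\alpha-1}-1)\,\omega\,\frac{d-1}{d^{\alpha-1}-1}\ge(2^{\alpha-1}-1)\,\omega\,d^{2-\alpha}.$$
For $d=1$, the function $1+X_1X_2$ has ratio $\omega$. For $d>n$, use monotonicity in $d$. ∎

*Proof of Theorem 5(ii).* Take $k=\lceil1/\varepsilon\rceil$ and $n=\lceil4/\delta\rceil k$. Then $\omega\le\delta^2/(4k)$, so $\eta_\alpha\le\varepsilon$. Also $\omega\asymp\varepsilon$ and $n\ge1/\varepsilon$, so the second bound of Proposition 7 gives the claim. ∎

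**Remark 1.** The same source gives a gap for $\Phi(t)=t\ln t$ *restricted to the interval* $[1,d+1]$, when $d$ is large. For $d\ge2$, take $\alpha=1+1/\ln(d+1)$, $k=1$ and $n\ge\max\{d,4/\delta\}$.

After normalization to mean one, an admissible scalar $f$ is at most $d+1$. On $(0,d+1]$ we have $(t^\alpha)''\le2e(\alpha-1)/t$, so $H_\alpha(f)\le2e(\alpha-1)\mathbb E[f\ln f]$. Together with (6) and $\mathbb E[f_Y\ln f_Y]\le\operatorname{Var}(f_Y)$, this gives $\eta_\Phi\le8e\,\omega\ln(d+1)$.

The admissible function $F=I+zz^{\mathsf T}$ has $H_\Phi(F)\le\ln(d+1)$ and $H_\Phi(F_Y)=\frac12\omega(d-1)\ln\frac{27}{16}$. Consequently
$$\frac{\eta_\Phi^{M,d}}{\eta_\Phi}\ge\frac{d-1}{32e\ln^2(d+1)}.$$

### C. Separation in dimension two

Proposition 7 gives a gap only for large $d$. A different construction works in the smallest possible dimension.

**Theorem 8.** *For every $3/2<\alpha<2$ there is a source with $|\mathcal X|=7$ and $|\mathcal Y|=6$ such that $\eta_\alpha^{M,2}>\eta_\alpha$. Hence $\mathfrak R_\alpha^{M,2}\subsetneq\mathfrak R_\alpha^{M,1}$ for this source.*

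Appendix C contains the construction.

## IV. Future work

**Relative entropy.** We do not know whether $\eta_\Phi^{M,d}=\eta_\Phi$ always holds for $t\ln t$ on all of $[0,\infty)$. Remark 1 needs the bounded domain.

**The first separating dimension.** For $1<\alpha\le3/2$, Theorem 5 gives a gap in all sufficiently large dimensions. The least such dimension is not determined here.

## References

[1] C. Wang and A. Gohari, "Matrix Φ-entropic measures of dependence," arXiv:2610.29576, 2026.

[2] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[3] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] R. Y. Chen and J. A. Tropp, "Subadditivity of matrix φ-entropy and concentration of random matrices," *Electron. J. Probab.*, vol. 19, 2014.

[5] H.-C. Cheng and M.-H. Hsieh, "Characterizations of matrix and operator-valued Φ-entropies, and operator Efron–Stein inequalities," *Proc. R. Soc. A*, vol. 472, 2016.

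[6] S. Beigi and A. Gohari, "On dimension bounds for auxiliary quantum systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] T. Stav, "A strict dimension hierarchy for quantum information curves on three letters," arXiv:2612.44483, 2026.

[8] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, "Exponential separation of quantum and classical one-way communication complexity," *SIAM J. Comput.*, vol. 38, 2008.

[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography," *SIAM J. Comput.*, vol. 38, 2008.

[10] A. Harcharras, "Fourier analysis, Schur multipliers on $S^p$ and non-commutative Λ(p)-sets," *Studia Math.*, vol. 137, 1999.

[11] L. Gao, M. Junge, Z. Xu, and H. Zhang, "Noncommutative $L_p$-Poincaré inequalities," arXiv:2610.25277, 2026.

[12] A. Abdullah, J. Moeller, and S. Venkatasubramanian, "Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality," arXiv:1108.0835, 2011.

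[13] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[14] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[15] G. Pisier and Q. Xu, "Non-commutative $L^p$-spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 2, 2003.

## Appendix A. Proof of Lemma 2

For matrices $U,V$ with interior spectra, define
$$h_{U,V}(t)=(1-t)\,Q_{V+t(U-V)}(U-V),\qquad0\le t\le1.$$
Taylor's formula gives $\int_0^1h_{U,V}=D(U\|V)$. Moreover, $h_{U,V}$ is nonincreasing. Indeed, for $t'<t<1$, the point of the segment at time $t$ is a convex combination of $U$ and the point at time $t'$. The latter has weight $(1-t)/(1-t')$, so (3) applies.

We will use Chebyshev's integral inequality: the average of the product of a nonincreasing and a nondecreasing function is at most the product of their averages.

Put
$$Z=A-B,\quad A_r=B+rZ,\quad q(r)=Q_{A_r}(Z),\quad g(r)=D(A_r\|C),\quad\Delta=D(A\|B).$$
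Since $(1-r)q(r)=h_{A,B}(r)$, the Chebyshev and Cauchy–Schwarz inequalities give
$$\int_0^1\sqrt{q(r)}\,dr\le\int_0^1\sqrt{h_{A,B}(r)}\,dr\int_0^1\frac{dr}{\sqrt{1-r}}\le2\sqrt\Delta.\tag{7}$$

Fix $r\in(0,1)$, and write $G_t=(1-t)C+tA_r$ and $h=h_{A_r,C}$. Then
$$g'(r)=\overline{\operatorname{tr}}\big((\Phi'(A_r)-\Phi'(C))Z\big)=\int_0^1Q_{G_t}(A_r-C,Z)\,dt.$$
By Cauchy–Schwarz for the form $Q_{G_t}$,
$$|g'(r)|\le\int_0^1\sqrt{h(t)w(t)}\,dt,\qquad w(t)=\frac{Q_{G_t}(Z)}{1-t}.\tag{8}$$
Inequality (3) gives $w(t)\le q(r)/(t(1-t))$. We treat three ranges of $t$.

On $[1/2,1]$, the function $(t(1-t))^{-1/2}$ is increasing and has integral $\pi/2$. Chebyshev's inequality yields
$$\int_{1/2}^1\sqrt{hw}\le\pi\sqrt{q(r)}\int_{1/2}^1\sqrt h\le\Big(\frac{\pi^2}2q(r)\int_{1/2}^1h\Big)^{1/2}.\tag{9}$$

On $[1/(K+1),1/2]$, direct integration yields
$$\int_{1/(K+1)}^{1/2}w\le q(r)\ln K.\tag{10}$$

On $[0,1/(K+1)]$, set $\theta=t+(1-t)/K$ and $u=t/\theta$. The definition of $C$ gives $G_t=\theta A_{ru}+(1-\theta)B'$, so $Q_{G_t}(Z)\le q(ru)/\theta$. The variable $u$ runs over $[0,1/2]$, and $dt/(\theta(1-t))=du/(1-u)$. Hence
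$$\int_0^{1/(K+1)}w\le\int_0^{1/2}\frac{q(ru)}{1-u}\,du\le\frac2r\int_0^{r/2}q\le\frac{4\Delta}{r(2-r)}.\tag{11}$$
The last step uses $\int_0^1(1-v)q(v)\,dv=\Delta$.

Let $\Lambda=\ln K+\pi^2/2$. Combining (8)–(11) by Cauchy–Schwarz, and using $\int_0^1h=g(r)$, we get
$$|g'(r)|\le\sqrt{g(r)}\,\Big(\Lambda q(r)+\frac{4\Delta}{r(2-r)}\Big)^{1/2}.$$
Integrate the derivative of $\sqrt{g+\epsilon}$ and let $\epsilon\downarrow0$. By (7),
$$\big|\sqrt{g(1)}-\sqrt{g(0)}\big|\le\frac{\sqrt\Lambda}2\int_0^1\sqrt q+\sqrt\Delta\int_0^1\frac{dr}{\sqrt{r(2-r)}}\le\Big(\sqrt\Lambda+\frac\pi2\Big)\sqrt\Delta.\qquad∎$$

## Appendix B. Proof of Theorem 5(i)

We split $F-\mathbb EF$ into a part controlled in a weighted Euclidean norm and a part controlled in Schatten norm. The scalar SDPI is then applied row by row.

We use the following standard facts for $P,P'\succeq0$ and $0<\theta<1$ [14]. The map $P\mapsto\operatorname{tr}P^\theta$ is concave, and
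$$\operatorname{tr}P^\theta\le\sum_iP_{ii}^\theta,\qquad\operatorname{tr}(P+P')^\theta\le\operatorname{tr}P^\theta+\operatorname{tr}(P')^\theta.\tag{12}$$
The inequality of Birman–Koplienko–Solomyak and Ando [14, Theorem X.1.3] gives
$$\|P^\theta-(P')^\theta\|_{2/\theta}\le\|P-P'\|_2^\theta.\tag{13}$$

For $m>0$, let $\varphi_m(t)=(m^2+t^2)^{\alpha/2}-m^\alpha$. This function is even and convex, and it is concave as a function of $t^2$. For $\lambda\ge1$ it satisfies
$$\varphi_m(\lambda t)\le\lambda^2\varphi_m(t),\quad\varphi_m(t+t')\le2\varphi_m(t)+2\varphi_m(t'),\quad\varphi_m(t)\le\min\{m^{\alpha-2}t^2,|t|^\alpha\}.\tag{14}$$

Put $s=1-\alpha/2$. For all $a\ge0$,
$$a^\alpha-m^\alpha-\alpha m^{\alpha-1}(a-m)\asymp\varphi_m(a-m)\asymp(a^{\alpha/2}-m^{\alpha/2})^2\asymp\Big(\frac{a-m}{a^s+m^s}\Big)^2.\tag{15}$$
To check this, scale to $m=1$. All four expressions are continuous and positive for $a\ne1$. Each is asymptotic to a positive multiple of $(a-1)^2$ as $a\to1$, and of $a^\alpha$ as $a\to\infty$.

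Fix $M=\operatorname{diag}(m_1,\dots,m_d)$ with $m_1\ge\dots\ge m_d>0$. Define
$$\operatorname{row}_iZ=(Z_{ij})_{j\ge i},\qquad N(Z)^2=\sum_im_i^{\alpha-2}|\operatorname{row}_iZ|^2,$$
$$\Delta(A)=\operatorname{tr}\big(A^\alpha-M^\alpha-\alpha M^{\alpha-1}(A-M)\big).$$

**Lemma 9.** *Let $A\succeq0$.*

(i) *Every decomposition $A-M=Z_1+Z_2$ into Hermitian matrices satisfies*
$$\Delta(A)\lesssim\sum_i\varphi_{m_i}(|\operatorname{row}_iZ_1|)+\|Z_2\|_\alpha^\alpha\le N(Z_1)^2+\|Z_2\|_\alpha^\alpha.$$

(ii) *Some such decomposition satisfies $N(Z_1)^2+\|Z_2\|_\alpha^\alpha\lesssim\Delta(A)$.*

*Proof.* (i) For an arbitrary complex matrix $Z$, let
$$b(Z)=\|M+Z\|_\alpha^\alpha-\operatorname{tr}M^\alpha-\alpha\operatorname{Re}\operatorname{tr}(M^{\alpha-1}Z).$$
This function is convex and satisfies $b(Z^*)=b(Z)$. It is nonnegative by the Hölder and Young inequalities. Concavity of $P\mapsto\operatorname{tr}P^{\alpha/2}$, applied to $(M\pm Z)(M\pm Z)^*$, gives
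$$b(Z)\le b(Z)+b(-Z)\le2\big[\operatorname{tr}(M^2+ZZ^*)^{\alpha/2}-\operatorname{tr}M^\alpha\big].$$
By (12), the bracket is at most $\|Z\|_\alpha^\alpha$, and also at most $\sum_i\varphi_{m_i}(\sqrt{(ZZ^*)_{ii}})$.

Write $Z_1=L+L^*$, where $L$ is the upper triangular part of $Z_1$ with its diagonal halved. The $i$-th row of $L$ has norm at most $|\operatorname{row}_iZ_1|$. By convexity,
$$\Delta(A)=b(L+L^*+Z_2)\le\tfrac23b(3L)+\tfrac13b(3Z_2).$$
Use the row bound for the first term and the Schatten bound for the second, and apply (14).

(ii) Write $A=\sum_ja_jv_jv_j^*$ in an orthonormal eigenbasis, and put $c_{ij}=e_i^*v_j$. The array $|c_{ij}|^2$ is doubly stochastic, so
$$\Delta(A)=\sum_{i,j}|c_{ij}|^2\big(a_j^\alpha-m_i^\alpha-\alpha m_i^{\alpha-1}(a_j-m_i)\big).$$
Define
$$W=\sum_{i,j}c_{ij}\frac{a_j-m_i}{a_j^s+m_i^s}\,e_iv_j^*.$$
Then $A-M=M^sW+WA^s$. By (15),
$$\|W\|_2^2\asymp\|A^{\alpha/2}-M^{\alpha/2}\|_2^2\asymp\Delta(A).$$

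Let $Z_1$ and $Z_2$ be the Hermitian parts of $M^sW+WM^s$ and $W(A^s-M^s)$, respectively. Their sum is $A-M$. Since $m_i^s+m_j^s\le2m_i^s$ for $j\ge i$, we have $N(Z_1)\le2\|W\|_2$.

Set $\theta=(2-\alpha)/\alpha\in(0,1)$, so that $1/\alpha=1/2+\theta/2$. Hölder's inequality and (13) give
$$\|Z_2\|_\alpha\le\|W\|_2\|A^s-M^s\|_{2/\theta}\le\|W\|_2\|A^{\alpha/2}-M^{\alpha/2}\|_2^\theta\lesssim\Delta(A)^{1/\alpha}.\qquad∎$$

**Lemma 10.** *Let $u=u(X)$ take values in a Euclidean space, with $\mathbb Eu=0$ and $\mathbb E|u|\le m$. Then*
$$\mathbb E\varphi_m(|\mathbb E[u|Y]|)\lesssim\eta_\alpha\,\mathbb E\varphi_m(|u|).$$

*Proof.* First let $u$ be real. Put $a=\mathbb Eu_+=\mathbb Eu_-\le m/2$ and $w_\pm=u_\pm-a$. The functions $m+w_\pm$ are nonnegative with mean $m$. The scalar SDPI, together with (15), gives
$$\mathbb E\varphi_m(\mathbb E[w_\pm|Y])\lesssim\eta_\alpha\mathbb E\varphi_m(w_\pm)\le4\eta_\alpha\mathbb E\varphi_m(u).$$
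The last step uses (14) and Jensen's inequality. Since $u=w_+-w_-$, the real case follows from (14).

In general, let $g$ be an independent standard Gaussian vector. By Markov's inequality, the event $\mathcal G=\{g:\mathbb E_X|\langle g,u\rangle|\le4m\}$ has probability at least $3/4$. For a fixed vector $v$, we have $|\langle g,v\rangle|\ge|v|/2$ with probability greater than $0.6$. Therefore
$$\tfrac1{192}\varphi_m(|v|)\le\tfrac13\varphi_m(|v|/8)\le\mathbb E_g\big[\mathbf 1_{\mathcal G}\,\varphi_m(\langle g,v\rangle/4)\big]\le\varphi_m(|v|),$$
where the upper bound uses concavity in $t^2$. Apply the real case to $\langle g,u\rangle/4$ for each $g\in\mathcal G$, and integrate over $\mathcal G$. ∎

*Proof of Theorem 5(i).* Let $F=F(X)\succeq0$. By continuity and a change of basis, we may assume that $\mathbb EF$ is the matrix $M$ above. Then $dH_\alpha(F)=\mathbb E\Delta(F)$, and likewise for $F_Y$. Lemma 9(ii), applied at each $x$, gives $F-M=Z_1+Z_2$ with
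$$\mathbb EN(Z_1)^2+\mathbb E\|Z_2\|_\alpha^\alpha\lesssim\mathbb E\Delta(F).\tag{16}$$

*The bound in terms of $d$.* Let $u_i=\operatorname{row}_i(F-M)$, viewed as a real vector, and let $\lambda=2\sqrt d$. Since $|F_{ij}|^2\le F_{ii}F_{jj}$, Cauchy–Schwarz gives
$$\mathbb E|u_i|\le m_i+\Big(m_i\sum_{j\ge i}m_j\Big)^{1/2}\le\lambda m_i.$$
So Lemma 10 applies to $u_i/\lambda$. Using Lemma 9(i) with zero second summand, then Lemma 10 and (14), we obtain
$$\begin{aligned}\mathbb E\Delta(F_Y)&\lesssim\lambda^2\sum_i\mathbb E\varphi_{m_i}\big(|\mathbb E[u_i|Y]|/\lambda\big)\\&\lesssim\eta_\alpha\lambda^2\sum_i\mathbb E\varphi_{m_i}(|u_i|/\lambda)\\&\lesssim\eta_\alpha\,\mathbb E\Big[N(Z_1)^2+\lambda^{2-\alpha}\sum_i|\operatorname{row}_iZ_2|^\alpha\Big].\end{aligned}$$
Moreover,
$$\sum_i|\operatorname{row}_iZ_2|^\alpha\le d^{1-\alpha/2}\|Z_2\|_2^\alpha\le d^{1-\alpha/2}\|Z_2\|_\alpha^\alpha.$$
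By (16), $\mathbb E\Delta(F_Y)\lesssim d^{2-\alpha}\eta_\alpha\,\mathbb E\Delta(F)$.

*The bound in terms of $\rho$.* For a matrix function $Z(X)$, let $TZ=\mathbb E[Z|Y]-\mathbb EZ$. With respect to the norms $(\mathbb E\|Z\|_r^r)^{1/r}$, the operator $T$ has norm at most $2$ when $r=1$. Working entrywise shows that its norm is at most $\rho$ when $r=2$. These norms form a complex interpolation scale [15], so
$$\mathbb E\|TZ_2\|_\alpha^\alpha\le2^{2-\alpha}\rho^{2(\alpha-1)}\,\mathbb E\|Z_2\|_\alpha^\alpha.$$
Again entrywise, $\mathbb EN(TZ_1)^2\le\rho^2\,\mathbb EN(Z_1)^2$. Since $F_Y-M=TZ_1+TZ_2$, Lemma 9(i) and (16) give $\mathbb E\Delta(F_Y)\lesssim\rho^{2(\alpha-1)}\mathbb E\Delta(F)$.

The last inequality of Theorem 5(i) follows from $\rho^2\le\eta_\alpha$. ∎

## Appendix C. Proof of Theorem 8

Put $\beta=\alpha/(\alpha-1)\in(2,3)$ and $c=\alpha(\alpha-1)/2$. Let $V$ be uniform on the vertices of a regular hexagon of radius $\sqrt2$ centered at $0\in\mathbb R^2$. Then $\mathbb E[VV^{\mathsf T}]=I$. For every unit vector $u$, the variable $\xi=\langle u,V\rangle$ is symmetric, $\mathbb E\xi^2=1$, $|\xi|\le\sqrt2$, and $\xi^2$ is not constant.

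Call $\phi=\phi(V)\ge0$ a density if $\mathbb E\phi=1$. Define
$$r(\phi)=|\mathbb E[\phi V]|,\qquad e(r)=\tfrac12\big[(1+r)^\alpha+(1-r)^\alpha\big]\quad(0\le r\le1).$$

**Lemma 11.** *There are $\kappa>0$ and $r_*\in(0,1)$ such that*
$$R:=\max_\phi\frac{1+\kappa r(\phi)^2}{\mathbb E\phi^\alpha}<\frac{1+\kappa r_*^2}{e(r_*)}=:R',$$
*where the maximum is over densities.*

*Proof.* Let $\phi$ be a density with $r=r(\phi)>0$, and choose $u$ so that $\mathbb E[\phi\xi]=r$. We first show that
$$\mathbb E\phi^\alpha>1+cr^2.\tag{17}$$
For $j\ge2$ we have $\mathbb E\xi^{2j}\le2^{j-1}<(2j-1)!!$, so $\ln\mathbb E\exp(r\xi)<r^2/2$. The Gibbs variational inequality then gives $\mathbb E[\phi\ln\phi]>r^2/2$. Applied to the density $(\phi+v)/(1+v)$ with $v>0$, this becomes
$$\mathbb E\Big[(\phi+v)\ln\frac{\phi+v}{1+v}\Big]>\frac{r^2}{2(1+v)}.$$
Write $t^{\alpha-2}=\int_0^\infty(t+v)^{-1}d\nu(v)$, where $d\nu$ is a positive multiple of $v^{\alpha-2}dv$. Integrating twice from $t=1$ and taking expectations, we get
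$$\mathbb E\phi^\alpha-1=2c\int\mathbb E\Big[(\phi+v)\ln\frac{\phi+v}{1+v}\Big]d\nu(v)>cr^2\int\frac{d\nu(v)}{1+v}=cr^2.$$

Next we show that
$$\mathbb E\phi^\alpha>e(r)\qquad\text{if }0<r\le1/\sqrt2.\tag{18}$$
On $[0,1]$, define
$$\psi(z)=\tfrac12\big[(1+\sqrt z)^\beta+(1-\sqrt z)^\beta\big]=\sum_{j\ge0}\binom\beta{2j}z^j.$$
Because $2<\beta<3$, all coefficients with $j\ge2$ are negative, so $\psi$ is strictly concave.

Choose $\theta\in(0,r]$ with $\frac{1+\theta}{1-\theta}=\big(\frac{1+r}{1-r}\big)^{\alpha-1}$. Hölder's inequality on two equally likely points is then an equality for the functions $1\pm r$ and $1\pm\theta$. Since $|\theta\xi|\le1$ and $\xi$ is symmetric,
$$e(r)^{1/\alpha}\psi(\theta^2)^{1/\beta}=1+\theta r=\mathbb E[\phi(1+\theta\xi)]\le(\mathbb E\phi^\alpha)^{1/\alpha}\big(\mathbb E\psi(\theta^2\xi^2)\big)^{1/\beta}.$$
Strict concavity gives $\mathbb E\psi(\theta^2\xi^2)<\psi(\theta^2)$, which proves (18).

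Let $\kappa$ be the minimum of $(\mathbb E\phi^\alpha-1)/r(\phi)^2$ over the compact set of densities with $r(\phi)\ge1/\sqrt2$. By (17), $\kappa>c$. For small $r$, the density $1+r\xi$ has $\alpha$-th moment $1+cr^2+O(r^4)$, so $R>1$.

Densities with $r(\phi)=0$ or $r(\phi)\ge1/\sqrt2$ have ratio at most $1$. Hence a maximizer has $r_*:=r(\phi)\in(0,1/\sqrt2)$, and (18) gives $R<R'$. ∎

*Proof of Theorem 8.* **The input.** For $0<s<1/2$, let $X=V$ with probability $s$, and $X=0$ otherwise. Define centered functions of $X$ by
$$g_0=\mathbf 1_{X\ne0}-s,\qquad(g_1,g_2)=\sqrt\kappa\,X.$$
For nonconstant $F=F(X)\succeq0$ with $\mathbb EF=I$, in dimension one or two, put
$$S(F)=\frac{\sum_{j=0}^2\overline{\operatorname{tr}}\big[(\mathbb E[g_jF])^2\big]}{H_\alpha(F)}.$$

Define $F_*(0)=0$ and, on the hexagon,
$$F_*(v)=\frac1s\left[I+\frac{r_*}{\sqrt2}\begin{pmatrix}v_1&v_2\\v_2&-v_1\end{pmatrix}\right].$$
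These matrices have eigenvalues $(1\pm r_*)/s$, and $\mathbb EF_*=I$. Therefore
$$S(F_*)=\frac{(1-s)^2+\kappa r_*^2}{s^{1-\alpha}e(r_*)-1},\qquad\text{so}\qquad s^{1-\alpha}S(F_*)\to R'\quad(s\downarrow0).$$

Now let $f\ge0$ be a nonconstant scalar function with mean one. On the hexagon write $f=(t/s)\phi$, where $0\le t\le1$ and $\phi$ is a density. The numerator of $S(f)$ equals $(t-s)^2+\kappa t^2r(\phi)^2$. The following two estimates are uniform in $f$ as $s\downarrow0$.

If $t\ge s^{1/4}$, then $s^{1-\alpha}t^\alpha\ge s^{1-3\alpha/4}\to\infty$. Thus
$$H_\alpha(f)\ge s^{1-\alpha}t^\alpha\,\mathbb E\phi^\alpha-1\ge(1-o(1))s^{1-\alpha}t^\alpha\,\mathbb E\phi^\alpha.$$
The numerator is at most $t^2(1+\kappa r(\phi)^2)$. Hence $s^{1-\alpha}S(f)\le(1+o(1))R$.

If $t<s^{1/4}$, then $f\le6s^{-3/4}$ everywhere, and Taylor's formula gives
$$H_\alpha(f)\ge c\,(6s^{-3/4})^{\alpha-2}\operatorname{Var}(f).$$
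By Cauchy–Schwarz, the numerator is at most $(1+2\kappa)s\operatorname{Var}(f)$. Hence $s^{1-\alpha}S(f)=O(s^{(2-\alpha)/4})$.

Since $R<R'$, we can fix $s$ so small that
$$\sup_{f\text{ scalar}}S(f)<S(F_*).\tag{19}$$

**The channel.** Let $Y=(J,\sigma)$, where $J$ is uniform on $\{0,1,2\}$ and independent of $X$. For small $\epsilon>0$, set
$$\Pr(\sigma=\pm1\mid X=x,J=j)=\tfrac12\big(1\pm\epsilon g_j(x)\big).$$
Then $Y$ is uniform on six points. Whenever $\mathbb EF=I$, we have $F_Y(j,\sigma)=I+\sigma\epsilon\,\mathbb E[g_jF]$, and the operator norm of $\mathbb E[g_jF]$ is at most $\max|g_j|$. Expanding $t^\alpha$ at $1$ and averaging over $\sigma$ gives
$$\frac{H_\alpha(F_Y)}{H_\alpha(F)}=\frac{c\epsilon^2}3\big(1+O(\epsilon^2)\big)S(F),$$
uniformly in $F$.

By homogeneity, $\eta_\alpha$ is the supremum of this ratio over scalar functions of mean one. For small enough $\epsilon$, (19) therefore gives $\eta_\alpha<\eta_\alpha^{M,2}$. The strict inclusion of ribbons follows from (1). ∎
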